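\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf Sharp Complexity Thresholds for a Mean Field Game\\ with Multiple Major Players:\\ Computing Carbon Tax Equilibria on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the equilibrium of the carbon emission game of Dayan{\i}kl{\i} and Lauri\`ere can be computed efficiently. In this game, mean field populations of producers and their regulators interact through a network. We assume that regulators give less weight to producers' costs than to tax revenue, which is necessary and sufficient for an equilibrium with positive taxes to exist. Let $R$ bound the ratio between the populations' weights on relative production. On undirected networks, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\log(1/\varepsilon)$ if $R\le 7+4\sqrt3$. For every larger $R$ the problem is PPAD-complete, even at a fixed accuracy and with at most five neighbours per population. On directed networks the same transition takes place at $R=1$. The hard undirected instances use negative mean production, which the model allows, while the hard directed instances do not. Finally, on directed networks with $R=1$ and production of either sign, it is NP-hard to decide whether the Stackelberg version of the game has a pure equilibrium.
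\end{abstract}

\section{Introduction}

Mean field games (MFGs) replace a game with many players by a problem for one representative player \cite{LL,HMC}, and one of their purposes is to make equilibria computable. The framework has been extended to several populations \cite{Cirant,BHL} and to major players \cite{Huang,CZ}, and it has been applied to carbon taxation \cite{CDL}. Guarantees for algorithms usually rest on contraction or on monotonicity. For example, \cite{Meynard} proves the convergence of an extragradient method with one major player under a joint monotonicity condition. In the other direction, \cite{YGH} shows that finite-state MFGs with general Lipschitz data are PPAD-complete, that is, as hard as computing Nash equilibria of general finite games. Neither kind of result says where the boundary lies for a given model.

Dayan{\i}kl{\i} and Lauri\`ere \cite{DL} introduced a model in which each of $M$ countries has a population of electricity producers and a regulator who sets a carbon tax. They solve the producers' game for fixed taxes and a short horizon, and the regulators' game for fixed production. For the joint equilibrium they propose alternating between the two, without an existence or convergence result. They name large networks and Stackelberg equilibria as next steps.

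In this work, we ask whether these equilibria can be computed when $M$ is large. There is reason to expect so, since each of the two layers reduces to a linear system. The answer depends on one number: the ratio $R$ between the largest and the smallest weight that populations put on matching their neighbours' production.

We make three contributions. First, on undirected networks the equilibrium is computable in polynomial time for $R\le7+4\sqrt3\approx13.93$, and the problem is PPAD-complete for every $R>7+4\sqrt3$. The algorithm needs no restriction on the horizon, the noise or the strength of the links. Second, on directed networks the threshold is $R=1$, so that an arbitrarily small difference between countries makes the problem PPAD-complete. Third, on directed networks with $R=1$, a pure Stackelberg equilibrium may fail to exist, and deciding whether one exists is NP-hard. Throughout, regulators weight producers' costs by a factor $\kappa_c<1$, and controls are real valued as in \cite{DL}. The first and third hardness results use negative mean production, and the second does not.

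The closest complexity results concern other models. Chen, Paparas and Yannakakis \cite{CPY} derive PPAD-hardness from non-monotonicity in exchange markets. Hajiaghayi and Mahdavi \cite{HM} obtain sharp thresholds for network Cournot competition, using monotonicity on one side and relay firms with asymmetric influence on the other. Our results follow this general pattern. Here, however, the form of every cost is fixed, a single matrix carries all the interactions, and in the undirected case monotonicity has to be uncovered by a change of variables. Other borrowed ideas are credited where they are used.

Section~\ref{sec:model} recalls the model and defines the computational problem. Section~\ref{sec:results} states the results, Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:concl} concludes. The appendix contains the proofs.

\section{Model}\label{sec:model}

\subsection{Mean Field Game Model}

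We use the model of \cite[Section III]{DL}. There are $M$ populations, a horizon $T>0$ and a connection matrix $G\in[0,1]^{M\times M}$. The network is \emph{undirected} if $G$ is symmetric. By a \emph{directed} network we mean an arbitrary $G$. The cumulative production of the representative producer of population $i$ satisfies
\[
dX^i_t=\eta_i\alpha^i_t\,dt+\sigma_i\,dW^i_t .
\]
Here $X^i_0$ has mean $x_i$ and variance $\Sigma_i$, and it is independent of the Brownian motion $W^i$. The control $\alpha^i$ is real valued, square integrable and adapted to $(X^i_0,W^i)$. Given the means $\bar X^j$, $\bar\alpha^j$ of all populations and a tax $\gamma_i>0$, the producer minimizes
\[
J_i=\EE\Big[\int_0^T\Big(\gamma_i(\alpha^i_t)^2+\sum_jG_{ij}(\bar\alpha^j_t)^2\Big)dt+\kappa_i\sum_jG_{ij}(X^i_T-\bar X^j_T)^2-\delta_iX^i_T\Big].
\]
Regulator $i$ chooses $\gamma_i>0$ and pays
\[
J^0_i=\kappa_cJ_i-\gamma_i\,\EE\int_0^T(\alpha^i_t)^2dt+\sum_jG_{ij}(\gamma_i-\gamma_j)^2+\kappa_g\gamma_i^2 .
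\]
The constants $\eta_i,\kappa_i,\delta_i,\kappa_c,\kappa_g$ are positive. The \emph{heterogeneity} of the game is $\max_i\kappa_i/\min_i\kappa_i$.

\begin{definition}
Given $\gamma\in(0,\infty)^M$, a \emph{producers' equilibrium} is a profile $\alpha$ in which each $\alpha^i$ is optimal against the means generated by $\alpha$. The pair $(\gamma,\alpha)$ is a \emph{multi-population major minor mean field Nash equilibrium} (M4FNE) if moreover each $\gamma_i$ minimizes $J^0_i$ when $\alpha$ and the other taxes are held fixed.
\end{definition}

\begin{remark}
We have
\[
\partial_{\gamma_i}J^0_i=(\kappa_c-1)\,\EE\int_0^T(\alpha^i_t)^2dt+2\sum_jG_{ij}(\gamma_i-\gamma_j)+2\kappa_g\gamma_i .
\]
If $\kappa_c\ge1$, this is positive for the regulator with the highest tax, so there is no M4FNE. (This applies to the values of $\kappa_c$ listed in \cite[Table I]{DL}.) \emph{From now on we assume $\kappa_c<1$.}
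\end{remark}

\subsection{The Computational Problem}

Proposition~\ref{prop:red} below shows that each $\gamma$ has a unique and explicit producers' equilibrium $\alpha(\gamma)$. It is therefore enough to compute the taxes.

\begin{definition}
A vector $\gamma\in(0,\infty)^M$ is an \emph{$\varepsilon$-M4FNE} if, with $\alpha(\gamma)$ and the other taxes held fixed, no regulator can lower her cost by more than $\varepsilon$. The problem \textsc{Carbon} asks for a rational $\varepsilon$-M4FNE. Its input consists of $\varepsilon\in(0,1]$ and $T,G,\kappa_c,\kappa_g$, $(\eta_i^2,\sigma_i^2,\kappa_i,\delta_i,x_i,\Sigma_i)_i$, all rational and written in binary.
\end{definition}

Polynomial time thus means polynomial in the size of the data and in $\log(1/\varepsilon)$. A search problem is in PPAD if it reduces in polynomial time to \textsc{End-of-Line} \cite{Pap}, and it is PPAD-hard if there is a reduction in the other direction.

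\section{Complexity of the carbon tax equilibrium}\label{sec:results}

\subsection{Reduction to a Finite System}

Let $(Ly)_i=\sum_jG_{ij}(y_i-y_j)$ be the Laplacian of the network, and set
\[
\theta=\frac{1-\kappa_c}2,\quad A_i=\frac{\theta}{\eta_i^2T},\quad \lambda_i=\frac1{\theta\kappa_i},\quad b_i=\frac{\delta_i}{2\kappa_i}-(Lx)_i,\quad h_i=\kappa_g+\sum_{j\ne i}G_{ij}.
\]
With $c_i=\kappa_i\sum_jG_{ij}$ and $s_i=c_i\eta_i^2T$, the randomness enters through
\[
V_i(y)=\theta\Big[\frac{\Sigma_ic_is_i}{(y+s_i)^2}+\frac{\sigma_i^2}{\eta_i^2}\Big(\log\Big(1+\frac{s_i}y\Big)-\frac{s_i}{y+s_i}\Big)\Big],\qquad \bar V_i=\theta c_i(\Sigma_i+\sigma_i^2T).
\]

\begin{proposition}\label{prop:red}
For every $T>0$ and $\gamma\in(0,\infty)^M$ there is a unique producers' equilibrium. Its mean controls are $\bar\alpha^i_t=u_i/(\eta_iT)$, where the vector $u=u(\gamma)$ of mean productions is the unique solution of
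\begin{equation}\label{eq:P}
(Lu)_i+\lambda_iA_i\gamma_iu_i=b_i,\qquad i=1,\dots,M.
\end{equation}
The supremum of the gains of regulator $i$ from a deviation is $F_i(\gamma)^2/h_i$, where
\begin{equation}\label{eq:F}
F_i(\gamma)=(L\gamma)_i+\kappa_g\gamma_i-A_iu_i(\gamma)^2-V_i(\gamma_i).
\end{equation}
The function $V_i$ is nonnegative and nonincreasing, and $yV_i(y)\le\bar V_i$.
\end{proposition}

\begin{theorem}\label{thm:exist}
For every network, every horizon and every $\kappa_c<1$, an M4FNE exists. The problem \textsc{Carbon} is in PPAD.
\end{theorem}

The proof confines the taxes to a box whose endpoints have polynomially many bits, and then applies Brouwer's theorem.

\subsection{The Two Thresholds}

Call a family of instances \emph{simple} if each population has at most five neighbours and all the numbers in the input, including $\varepsilon$, belong to one finite set. Hardness for a simple family cannot come from high accuracy or from coefficients that grow with $M$. Our main result is the following.

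\begin{theorem}\label{thm:und}
Fix $R\ge1$, and restrict \textsc{Carbon} to undirected networks with heterogeneity at most $R$.
\begin{enumerate}
\item[(i)] If $R\le7+4\sqrt3$, the problem can be solved in polynomial time.
\item[(ii)] If $R>7+4\sqrt3$, the problem is PPAD-complete, already on a simple family (depending on $R$).
\end{enumerate}
\end{theorem}

Part (i) is explained in Section~\ref{sec:algo}. For part (ii), we link two populations tightly, one with positive and one with negative mean production. Their equations collapse to one cubic equation, which can be given a triple root when the ratio of their weights is $7+4\sqrt3$. Such a pair reacts strongly to weak influences. A third population placed between two pairs transmits both taxes and production. We tune it so that these two effects cancel in one direction only, which creates a one-way link in an undirected network. The game then reproduces systems of the form $y_v^3=\sum_{v'}C_{vv'}y_{v'}+\nu_v$, and these encode the \textsc{Pure-Circuit} problem of \cite{DFHM}. The reduction of weakly coupled units near a cusp to such a cubic system is a known idea in the theory of neural networks \cite{HI}.

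\begin{theorem}\label{thm:dir}
Fix $R\ge1$, and restrict \textsc{Carbon} to directed networks with heterogeneity at most $R$.
\begin{enumerate}
\item[(i)] If $R=1$, the problem can be solved in polynomial time.
\item[(ii)] If $R>1$, the problem is PPAD-complete, already on a simple family (depending on $R$) in which every population has positive mean production at every $\varepsilon$-M4FNE.
\end{enumerate}
\end{theorem}

Here the mechanism resembles parametric resonance. Along a suitable directed path, a small change of tax and production rotates on an ellipse whose shape depends on $\kappa_i$. Switching between two values of $\kappa_i$ at each quarter turn amplifies the change, however close the two values are.

In both hardness results, rational values of $T$ and $\kappa_c\in(0,1)$ can be prescribed, and the volatilities can be taken all equal to $0$ or all equal to $1$.

\subsection{Stackelberg Equilibrium}

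A \emph{pure Stackelberg equilibrium} is a vector $\gamma\in(0,\infty)^M$ in which each $\gamma_i$ minimizes $J_i^0$, given the other taxes, when the producers respond to every tax profile $\gamma'$ with $\alpha(\gamma')$. This version of the game is proposed in \cite{DL}; see \cite{LD} for several leaders in a graphon model. General multi-leader games are known to lack equilibria in some cases \cite{PF}. The next result shows that this happens in the present model, in a class where the Nash problem is easy.

\begin{theorem}\label{thm:stack}
On directed networks with $\kappa_i=1$ and $\sigma_i=\Sigma_i=0$ for all $i$, a pure Stackelberg equilibrium need not exist, and it is NP-hard to decide whether one exists.
\end{theorem}

The proof uses regulators who are indifferent between a low and a high tax, and weak links that break the ties. Some of the populations have negative production.

\section{Algorithm}\label{sec:algo}

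Alternating best responses can diverge even in the easy regime. For an isolated population without noise, the update is $\gamma\mapsto\text{const}/\gamma^2$, which has slope $-2$ at its fixed point. We use a monotonicity property instead. Recall that a map $\Phi$ is \emph{monotone} if $(\Phi(y)-\Phi(y'))\cdot(y-y')\ge0$ for all $y,y'$.

\begin{proposition}\label{prop:mono}
\begin{enumerate}
\item[(i)] Suppose that $G$ is symmetric and the heterogeneity is at most $7+4\sqrt3$. Then the map $\Phi_i(y)=F_i(\sqrt y)/\sqrt{y_i}$ is monotone on $(0,\infty)^M$, where $\sqrt y$ is taken coordinatewise.
\item[(ii)] Suppose that all $\kappa_i$ are equal. For $\underline\gamma>0$, let $\rho=2\min\{\kappa_g,\ \underline\gamma\min_i\lambda_iA_i\}$ and $\pi=(L^\top+\rho I)^{-1}\mathbf 1$. Then $\pi_i\ge1/(L_{ii}+\rho)$, and the map $\Phi_i(y)=\pi_iF_i(y)$ is monotone on $[\underline\gamma,\infty)^M$.
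\end{enumerate}
In both cases the M4FNE is unique.
\end{proposition}

In case (i) the variables are the \emph{squared} taxes. This substitution is a discrete form of the device of Brezis and Oswald \cite{BO}.

We find an approximate zero of $\Phi$ by the ellipsoid method, taking a descent step before each cut as in \cite{AFSZ}. The box $Q$, the step $s$ and the tolerance $\zeta$ are specified in Appendix~\ref{app:algo}.

\medskip
\noindent\textbf{Algorithm 1.} Start with a ball containing $Q$, and repeat the following steps. Here $y$ is the center of the current ellipsoid.
\begin{enumerate}
\item If $y\notin Q$, cut in the direction of a violated constraint of $Q$ and start the next iteration.
\item Compute an approximation $\varphi$ of $\Phi(y)$. If $|\varphi|\le\zeta/2$, stop. Return a rational approximation of $\sqrt y$ in case (i), and $y$ in case (ii).
\item Otherwise compute an approximation $\varphi'$ of $\Phi(y-s\varphi)$, and keep the half-space $\{z:\varphi'\cdot(z-y)\le0\}$.
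\end{enumerate}
Each evaluation of $\Phi$ requires one solution of the linear system \eqref{eq:P}.

\section{Conclusions and Future Work}\label{sec:concl}

\subsection{Conclusions}

The carbon tax game consists of two explicitly solvable layers, and yet its equilibrium can be as hard to compute as that of a general finite game. Unless every problem in PPAD can be solved in polynomial time, the heterogeneity that a polynomial-time method can tolerate on all networks is exactly $7+4\sqrt3$ in the undirected case and exactly $1$ in the directed case. These are worst-case statements, and they leave room for efficient methods on particular networks.

\subsection{Future Work}

Two questions remain open. The first is the threshold on undirected networks when production is required to be nonnegative. The second is the complexity of the Stackelberg problem on undirected networks.

\section*{Appendix}
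\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:red}}

Fix the means of all populations, and let $m_j=\bar X^j_T$. Write a control of producer $i$ as its mean plus a centered process $\beta$, and write the state as its mean plus $\xi$. The cost splits into a part that depends only on the mean control and the part
\[
\gamma_i\,\EE\int_0^T\beta_t^2\,dt+c_i\,\EE\xi_T^2,\qquad d\xi_t=\eta_i\beta_t\,dt+\sigma_i\,dW^i_t .
\]
The latter is a scalar linear-quadratic problem. Its unique optimal control is $\beta_t=-\eta_iP_t\xi_t/\gamma_i$, with $P_t=c_i\gamma_i/(\gamma_i+c_i\eta_i^2(T-t))$, and this control is centered. The value is
\[
\mathcal W(\gamma_i)=\frac{\Sigma_ic_i\gamma_i}{\gamma_i+s_i}+\frac{\sigma_i^2\gamma_i}{\eta_i^2}\log\Big(1+\frac{s_i}{\gamma_i}\Big).
\]
Since $\mathcal W$ is an infimum of nondecreasing affine functions of $\gamma_i$, it is concave, and the optimal control satisfies $\EE\int_0^T\beta_t^2dt=\mathcal W'(\gamma_i)=V_i(\gamma_i)/\theta$. Comparison with $\beta=0$ gives $\gamma_i\mathcal W'\le\mathcal W\le c_i(\Sigma_i+\sigma_i^2T)$. This proves the claims on $V_i$.

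By Jensen's inequality the optimal mean control is a constant $u_i/(\eta_iT)$, and $u_i$ minimizes the strictly convex function
\[
\frac{\gamma_iu_i^2}{\eta_i^2T}+\kappa_i\sum_jG_{ij}(x_i+u_i-m_j)^2-\delta_iu_i .
\]
The first-order condition and the consistency condition $m=x+u$ give \eqref{eq:P}. The matrix $L+\diag(\lambda_iA_i\gamma_i)$ is strictly diagonally dominant, so there is exactly one solution.

Put $E_i=\theta\,\EE\int_0^T(\alpha^i_t)^2dt=A_iu_i^2+V_i(\gamma_i)$. Up to a constant, the cost of a tax $y$ for regulator $i$ is $h_i(y-B_i)^2$, where
\begin{equation}\label{eq:B}
B_i(\gamma)=\frac1{h_i}\Big(\sum_{j\ne i}G_{ij}\gamma_j+E_i\Big)=\gamma_i-\frac{F_i(\gamma)}{h_i}\ \ge0 .
\end{equation}
The supremum of her gains is therefore $F_i^2/h_i$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\begin{lemma}\label{lem:upper}
Let $K\ge2$ satisfy $A_i,\lambda_i,h_i,\kappa_g\in[1/K,K]$ and $|b_i|,\bar V_i\le K$ for all $i$. Suppose that for each $i$, either $\gamma_i\ge1$ or $F_i(\gamma)\ge-1$. Then $|u_i|\le K^3$ and $E_i\le K^8$ for all $i$. If $\|F(\gamma)\|_\infty\le1$, then also $\|\gamma\|_\infty\le K^{10}$.
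\end{lemma}

\begin{proof}
If $\gamma_i<1$, then $E_i\le h_i\gamma_i-F_i\le K^2$, so $u_i^2\le K^3$ and $V_i\le K^2$. If $\gamma_i\ge1$, then $V_i\le K$. If in addition $|u_i|$ is maximal, then $u_i(Lu)_i\ge0$, and \eqref{eq:P} gives $|u_i|\le K^3$. Hence $\|u\|_\infty\le K^3$ and $E_i\le K^7+K^2\le K^8$. At a maximal $\gamma_i$ we have $\kappa_g\gamma_i\le E_i+F_i$, which gives the last claim.
\end{proof}

Choose an integer $K$ of polynomial bit length as in Lemma~\ref{lem:upper}, such that $\theta$, all $\delta_i$ and all nonzero $G_{ij}$ are also at least $1/K$. Set
\[
\Gamma=K^9,\qquad \ell=K^{-28-3M},
\]
and let $\tilde B_i$ be the projection of $B_i$ on $[\ell,\Gamma]$. We claim that
\begin{equation}\label{eq:claim}
\gamma\in[\ell,\Gamma]^M\ \text{ and }\ \|\gamma-\tilde B(\gamma)\|_\infty\le\ell/2\quad\Longrightarrow\quad\tilde B(\gamma)=B(\gamma).
\end{equation}

If $\gamma_i<1$, then $\tilde B_i<\Gamma$, so $\tilde B_i\ge B_i$ and $F_i\ge-h_i\ell/2\ge-1$. Thus Lemma~\ref{lem:upper} applies, and $B_i\le((h_i-\kappa_g)\Gamma+K^8)/h_i\le\Gamma$ for all $i$. It follows that $\gamma_i\ge\tilde B_i/2\ge B_i/2$ for all $i$.

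Now fix $j$. Let $i$ minimize $m=x+u$ among the populations reachable from $j$ along edges of $G$, including $j$ itself. Then $(Lm)_i\le0$, so \eqref{eq:P} gives $A_i\gamma_iu_i\ge\theta\delta_i/2$. Hence $u_i\ge K^{-13}$ and $B_i\ge K^{-28}$. Along each edge from $k$ to $k'\neq k$, \eqref{eq:B} gives $B_k\ge G_{kk'}\gamma_{k'}/h_k\ge K^{-3}B_{k'}$. Therefore $B_j\ge\ell$, which proves \eqref{eq:claim}.

By Brouwer's theorem $\tilde B$ has a fixed point in $[\ell,\Gamma]^M$, and by \eqref{eq:claim} it is an M4FNE. Likewise, a point of the box with $\|\gamma-\tilde B(\gamma)\|_\infty\le\min\{\ell/2,\varepsilon/K^2\}$ has $\|F\|_\infty\le\varepsilon/K$, so it is an $\varepsilon$-M4FNE.

The inverse of $L+\diag(\lambda_iA_i\gamma_i)$ has $\infty$-norm at most $K^2/\min_i\gamma_i$. Consequently $u$, $F$ and $\tilde B$ have Lipschitz constants of polynomial bit length on the box. Finding an approximate fixed point of a polynomial-time computable self-map of a box with such a Lipschitz constant is in PPAD \cite[Proposition 2.2]{EY}. To have an exactly computable map, replace each $V_i$ by the piecewise linear interpolant of its rounded values on an exponentially fine grid. This changes $\tilde B$ by less than half the required accuracy. \hfill$\square$

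\subsection{Preliminaries for the Hardness Proofs}

An instance of \textsc{Pure-Circuit} is a set of nodes, each of which is the output of exactly one gate. Cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following rules.
\begin{itemize}
\item A NOT gate with input in $\{0,1\}$ outputs the other bit.
\item A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete, even if all nodes have in-degree and out-degree at most two \cite[Corollary 2.3]{DFHM}.

A \emph{system} consists of weights $g_{ij}\ge0$ for $i\ne j$, with Laplacian $L$, and real numbers $A_i>0$, $\lambda_i>0$ and $b_i$. A \emph{$\zeta$-solution} is a pair $(\gamma,u)$ with $\gamma>0$ such that, for all $i$,
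\begin{equation}\label{eq:sys}
|(L\gamma)_i+\gamma_i-A_iu_i^2|\le\zeta,\qquad |(Lu)_i+\lambda_iA_i\gamma_iu_i-b_i|\le\zeta .
\end{equation}

\begin{lemma}\label{lem:real}
Consider a family of systems in which each node has at most four neighbours and all coefficients lie in a fixed finite set of reals. Suppose that all ratios $\lambda_i/\lambda_j$ are less than $R$. Fix $\zeta>0$, rational $T>0$ and $\kappa_c\in(0,1)$, and $\sigma\in\{0,1\}$. Then the systems can be mapped in polynomial time to a simple family of instances of \textsc{Carbon} such that:
\begin{enumerate}
\item[(a)] the heterogeneity is at most $R$, all $\sigma_i$ equal $\sigma$, and $G$ is symmetric if $g$ is;
\item[(b)] the populations are the nodes of the system and some auxiliary populations;
\item[(c)] for every $\varepsilon$-M4FNE $\gamma$, the restriction of $(\gamma,u(\gamma))$ to the nodes is a $\zeta$-solution, after multiplying $u$ by a fixed positive constant, and the auxiliary populations have $u_i>0$.
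\end{enumerate}
\end{lemma}

\begin{proof}
Let $\iota>0$ be a small rational number. Round the nonzero elements of the finite set to rationals within $\iota$, and let $D$ be a fixed integer larger than every $|b_i|+1$. Attach to each node $i$ a new node $i'$ with
\[
g_{ii'}=g_{i'i}=\iota,\qquad A_{i'}=1,\qquad\lambda_{i'}=\lambda_i,\qquad b_{i'}=2D .
\]
Put $x_i=D/\iota$ and $x_{i'}=0$. Then $(Lx)_i=D$ and $(Lx)_{i'}=-D$, so $b+Lx>0$. On all populations take
\[
G=g,\quad\kappa_g=1,\quad\kappa_i=\frac1{\theta\lambda_i},\quad\eta_i^2=\frac\theta{A_iT},\quad\delta_i=2\kappa_i(b+Lx)_i,\quad\Sigma_i=0,\quad\sigma_i=\iota\sigma .
\]

Suppose that $\|F(\gamma)\|_\infty\le\iota$. The constant $K$ of Lemma~\ref{lem:upper} can be chosen independently of the system and of small $\iota$, so $\gamma$ and $u$ are uniformly bounded. Since $V_i\le h_i\gamma_i+\iota$, we have $V_i^2\le h_i\bar V_i+\iota V_i$. As $\bar V_i=O(\iota^2)$, this gives $V_i=O(\iota)$. The restriction of $(\gamma,u)$ is therefore an $O(\iota)$-solution of the original system. Also $(\iota+\lambda_i\gamma_{i'})u_{i'}=2D+\iota u_i>0$. Fix $\iota$ small enough.

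Two rescalings finish the proof. First multiply $G$, $\kappa_g$, $\delta_i$ and $1/\eta_i^2$ by a small rational constant, so that $G_{ij}\le1$. This leaves $u(\gamma)$ unchanged and multiplies $F$ by that constant. By Proposition~\ref{prop:red}, a small fixed $\varepsilon$ then enforces the bound on $F$ used above. Second, replace the state $X$ by $X/\iota$, that is, replace $(\eta_i,\sigma_i,x_i,\kappa_i,\delta_i)$ by $(\eta_i/\iota,\sigma_i/\iota,x_i/\iota,\iota^2\kappa_i,\iota\delta_i)$. This changes neither the costs nor the heterogeneity, and it makes $\sigma_i=\sigma$.
\end{proof}

Since $u(\gamma)$ is computable in polynomial time, it remains to build systems whose $\zeta$-solutions solve \textsc{Pure-Circuit}. Membership in PPAD is given by Theorem~\ref{thm:exist}.

\subsection{Proof of Theorem~\ref{thm:und}(ii)}

Let $\tau>0$ be a small constant. All implied constants below are independent of $\tau$ and of the circuit.

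\medskip\noindent\textbf{Step 1: a cubic system.}
Give each circuit node $n$ two vertices $n^\circ$ and $n$, with signs $\varsigma_{n^\circ}=1$ and $\varsigma_n=-1$. Consider the equations $y_n^3=y_{n^\circ}$ and $y_{n^\circ}^3=I_n$. In terms of the inputs $k,k'$ of the gate that outputs $n$, we take
\[
I_n=-y_k\ \ (\text{NOT}),\qquad I_n=-y_k-y_{k'}-1\ \ (\text{NOR}),\qquad I_n=y_k\pm\tfrac14\ \ (\text{PURIFY}),
\]
with one sign for each output of PURIFY. These equations have the form
\begin{equation}\label{eq:cubic}
y_v^3=\sum_{v'\to v}C_{vv'}y_{v'}+\nu_v,\qquad C_{vv'}\in\{-1,1\}.
\end{equation}
Every arc $v'\to v$ joins vertices of opposite signs, and every vertex meets at most three arcs.

Suppose that $y=O(1)$ satisfies \eqref{eq:cubic} up to $O(\tau)$. For small $\tau$ we get $|y_n^9-I_n|\le1/8$. Hence $\bar y=\max_n|y_n|$ satisfies $\bar y^9\le2\bar y+9/8$, so $\bar y\le5/4$. Assign to $n$ the value $1$ if $y_n\ge3/4$, the value $0$ if $y_n\le-3/4$, and $\bot$ otherwise. As $(3/4)^9<1/8$, node $n$ gets $1$ if $I_n\ge1/4$ and $0$ if $I_n\le-1/4$. This verifies the NOT rule. For NOR, two inputs $0$ give $I_n\ge1/2$, and one input $1$ gives $I_n\le-1/2$. For PURIFY, an input bit is copied to both outputs, and in every case one of the numbers $y_k\pm1/4$ has modulus at least $1/4$. So $y$ solves the circuit.

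\medskip\noindent\textbf{Step 2: the network.}
Each node $i$ of the system has a parameter $w_i\ne0$. We set $A_i=w_i^2$ and $b_i=(L(1/w))_i+\lambda_iw_i+f_i$, with $f_i$ given below. Write $\gamma_i=1+p_i$, $u_i=1/w_i+q_i$ and $z_i=(p_i,q_i)$. For $\zeta=\tau^4$, \eqref{eq:sys} becomes
\begin{equation}\label{eq:z}
(Lz)_i+\Psi_i(z_i)=(0,f_i)+O(\tau^4),\qquad
\Psi_i(p,q)=\begin{pmatrix}p-2w_iq-w_i^2q^2\\ \lambda_iw_i(p+w_iq+w_ipq)\end{pmatrix}.
\end{equation}

For each vertex $v$, create a \emph{pair} of nodes $v^+,v^-$ joined by an edge of weight $N=\tau^{-4}$. Let $\hat w_\pm=(1\mp\sqrt3)/2$ and $w_{v^\pm}=\varsigma_v\hat w_\pm$. Note that $\hat w_++\hat w_-=1$ and $\hat w_+^2+\hat w_-^2=2$. Given a number $\mu_v=O(\tau)$, define $\lambda_{v^\pm}$ by the nonsingular linear system
\begin{equation}\label{eq:lam}
\sum_\pm\lambda_{v^\pm}\hat w_\pm=\mu_v-1,\qquad\sum_\pm\lambda_{v^\pm}\hat w_\pm^2=1 .
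\end{equation}
For $\mu_v=0$ the solution is $2\pm\sqrt3$. Thus $\lambda_{v^\pm}=2\pm\sqrt3+O(\tau)$.

For each arc $e=(v'\to v)$, create a \emph{relay} node $e$. Let $\omega_e$ be the root of $\omega^2+3\omega=1$ whose sign is opposite to that of $C_{vv'}$. Set $\lambda_e=2$ and $w_e=\varsigma_v\omega_e$, and join $e$ to $v^+$ and to $v'^+$ by edges of weight $\tau|\omega_e|^{1/2}$. Define
\[
\mathcal J_e=D\Psi_e(0)=\begin{pmatrix}1&-2w_e\\2w_e&2w_e^2\end{pmatrix},\qquad l_v=(\tfrac12,\varsigma_v),\qquad r_v=(1,\varsigma_v).
\]
For $\varsigma=\pm1$ one computes $(\frac12,\varsigma)\cdot\mathcal J_e^{-1}(1,-\varsigma)=(w_e^2-3\varsigma w_e-1)/(6w_e^2)$. Our choice of $\omega_e$ therefore gives the one-way property
\begin{equation}\label{eq:oneway}
|\omega_e|\;l_v\cdot\mathcal J_e^{-1}r_{v'}=C_{vv'},\qquad l_{v'}\cdot\mathcal J_e^{-1}r_v=0 .
\end{equation}

Let $d_v=O(\tau)$ be the total weight of the edges from $v^+$ to relays, and let $D_v=\sum_{e\ni v}|\omega_e|\,l_v\cdot\mathcal J_e^{-1}r_v$. We take $\mu_v$ to be the root of size $O(\tau)$ of
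\begin{equation}\label{eq:mu}
\mu_v+\tfrac32d_v+\tfrac12d_v^2=\tfrac13\mu_v^2+\tau^2D_v .
\end{equation}
Finally $f_i=0$, except that $f_{v^+}=\varsigma_v\hat f_v$, where
\[
\hat f_v=\tau^3\nu_v+\frac{\tau^2}3\sum_{v'\to v}C_{vv'}\mu_{v'}-\frac{\mu_v^3}{27}=O(\tau^3).
\]

The network is undirected and has degree at most four. For fixed $\tau$ its coefficients lie in a finite set. All ratios $\lambda_i/\lambda_j$ are at most
\[
\frac{2+\sqrt3}{2-\sqrt3}+O(\tau)=7+4\sqrt3+O(\tau),
\]
which is less than $R$ for small $\tau$. From now on, fix an arbitrary $\tau^4$-solution.

\medskip\noindent\textbf{Step 3: the solution is bounded.}
We first show that
\begin{equation}\label{eq:coerc}
w_i^2u_i^2\le8\gamma_i+4\quad\text{for every node }i .
\end{equation}
The edges incident to relays have total weight at most $1$ at each node, and $\gamma>0$. At a relay, the first inequality in \eqref{eq:sys} thus gives $w_i^2u_i^2\le2\gamma_i+1$. If $i$ has partner $j$ in a pair, it gives $(N+2)\gamma_i\ge N\gamma_j-1$, so $\gamma_j\le3\gamma_i+1$. Adding the inequalities at $i$ and $j$ gives $w_i^2u_i^2\le2(\gamma_i+\gamma_j)+2$. This proves \eqref{eq:coerc}.

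Let $i$ maximize $|q_i|$, and suppose that $|q_i|>1/|w_i|$. Then $u_i$ has the sign of $q_i$, and $q_i(Lq)_i\ge0$. The second inequality in \eqref{eq:sys} reads $(Lq)_i+\lambda_iw_i^2\gamma_iu_i=\lambda_iw_i+f_i+O(\tau^4)$, so $\gamma_i|u_i|=O(1)$. Together with \eqref{eq:coerc}, this gives $u_i=O(1)$. Hence all $q_j$ are $O(1)$. At a maximal $\gamma_i$ we have $\gamma_i\le w_i^2u_i^2+1$, so all $z_j$ are $O(1)$.

\medskip\noindent\textbf{Step 4: the solution is small.}
At a relay, put $s=1+w_eq_e$ and write $\Psi_e(z_e)=(\psi_1,2w_e\psi_2)$. Then
\[
s^3-1=\psi_2-s\psi_1,\qquad p_e=\psi_1+s^2-1 .
\]
Since $|s^3-1|\ge\frac34|s-1|$, Step 3 gives $z_e=O(|\Psi_e(z_e)|)$. Let $Y=\max_v|z_{v^+}|$. Then \eqref{eq:z} gives $z_e=O(\tau|z_e|+\tau Y+\tau^4)$, and so
\begin{equation}\label{eq:relay}
z_e=O(\tau Y+\tau^4).
\end{equation}

The equation at $v^-$ gives $z_{v^-}=z_{v^+}+O(\tau^4)$. Write $z_{v^+}=(p_v,\varsigma_vq_v)$, and add the equations at $v^+$ and $v^-$. Using \eqref{eq:lam} and omitting the index $v$, we obtain
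\begin{align}
2(p-q-q^2)+d\,p&=\xi_1,\label{eq:d1}\\
q-p+pq+\mu p+d\,q&=\xi_2+\hat f,\label{eq:d2}
\end{align}
where
\[
(\xi_1,\varsigma_v\xi_2)=\tau\sum_{e\ni v}|\omega_e|^{1/2}z_e+O(\tau^4)=O(\tau^2Y+\tau^4).
\]
Equation \eqref{eq:d1} says that $(1+d/2)p=q+q^2+\xi_1/2$. Multiply \eqref{eq:d2} by $1+d/2$, substitute this expression, and use \eqref{eq:mu}. The result is
\begin{equation}\label{eq:q}
q^3+\mu q^2+\big(\tfrac13\mu^2+\tau^2D_v\big)q=\tfrac12\xi_1+\xi_2+\hat f-\tfrac12(q+\mu)\xi_1+\tfrac12d\,(\xi_2+\hat f).
\end{equation}
Let $Z=\max_v|q_v|$. By \eqref{eq:d1}, $Y=O(Z+\tau^2Y+\tau^4)$, so $Y=O(Z+\tau^4)$. Then \eqref{eq:q} gives $Z^3=O(\tau Z^2+\tau^2Z+\tau^3)$. Therefore $Z=O(\tau)$ and $Y=O(\tau)$.

\medskip\noindent\textbf{Step 5: the solution satisfies the cubic system.}
We now have $\xi_1,\xi_2=O(\tau^3)$, and \eqref{eq:d1} gives $z_{v^+}=q_vr_v+O(\tau^2)$. By \eqref{eq:relay}, $z_e=O(\tau^2)$. Linearizing \eqref{eq:z} at $e=(v'\to v)$ then yields
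\[
z_e=\tau|\omega_e|^{1/2}\mathcal J_e^{-1}(q_vr_v+q_{v'}r_{v'})+O(\tau^3).
\]
By \eqref{eq:oneway},
\[
\tfrac12\xi_1+\xi_2=\tau\sum_{e\ni v}|\omega_e|^{1/2}\,l_v\cdot z_e+O(\tau^4)=\tau^2D_vq_v+\tau^2\sum_{v'\to v}C_{vv'}q_{v'}+O(\tau^4).
\]
The last two terms of \eqref{eq:q} are $O(\tau^4)$, so
\[
\Big(q_v+\frac{\mu_v}3\Big)^3=\tau^2\sum_{v'\to v}C_{vv'}q_{v'}+\hat f_v+\frac{\mu_v^3}{27}+O(\tau^4).
\]
By the choice of $\hat f_v$, the numbers $y_v=(q_v+\mu_v/3)/\tau=O(1)$ satisfy \eqref{eq:cubic} up to $O(\tau)$. So do rational approximations of them within $\tau$. Fix $\tau$ small enough. Step 1 and Lemma~\ref{lem:real} complete the reduction. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dir}(ii)}

Fix $R'\in(1,R)$. A \emph{cell} has parameters $(\rho,A,\beta,\lambda)$ with $\rho\in[0,1]$, $A>0$, $\beta\in\RR$ and $\lambda\in\{1,R'\}$. It maps an input $(\gamma^\circ,u^\circ)$ with $\gamma^\circ\ge0$ to the solution $(\gamma,u)$ of
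\begin{equation}\label{eq:cell}
\gamma=\rho(\gamma^\circ+Au^2),\qquad(1+\lambda A\gamma)u=u^\circ+\beta .
\end{equation}
Eliminating $\gamma$ gives a polynomial in $u$ with derivative at least $1$, so the solution is unique and smooth in the input.

For $0<\rho<1$, a cell is a node of a system. The node has outgoing weight $g=\rho/(1-\rho)$, split equally between one or two nodes, and coefficients $(A_i,\lambda_i,b_i)=(gA,\lambda,g\beta)$. Its input is the average of the values at those nodes. We first work with $\rho\in\{0,1\}$ and perturb in Step 4.

\medskip\noindent\textbf{Step 1: an amplifier.}
We claim that there are arbitrarily large gains $\mathcal G$ with the following property. For any prescribed accuracy, some chain of cells maps $(0,x)$ to $(0,y)$, with $y$ within that accuracy of $\mathcal Gx$, for all $|x|\le1$. Its last cell has $\rho=0$, and all its other cells have $u>0$ on these inputs.

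Take $4m$ blocks of $n$ cells with $\rho=1$, where $\lambda$ equals $1$ in odd blocks and $R'$ in even blocks. Number the cells $j=1,\dots,4mn$. Let $\gamma_0=u_0=0$ and
\[
w_j=\frac{\pi}{2n\sqrt{2\lambda_j}},\quad\gamma_j=2^j,\quad u_j=\frac{\gamma_j-\gamma_{j-1}}{w_j},\quad A_j=\frac{w_j}{u_j},\quad\beta_j=(1+\lambda_jA_j\gamma_j)u_j-u_{j-1}.
\]
Then $(\gamma_j,u_j)_j$ is the response to the input $(0,0)$. It has $u_j>0$ and $A_j\gamma_j\le2w_j^2$. The derivative of cell $j$ along this response is
\[
\begin{pmatrix}1&-2w_j\\\lambda_jw_j&1+\lambda_jA_j\gamma_j\end{pmatrix}^{-1}=I+w_j\Omega_{\lambda_j}+O(n^{-2}),\qquad\Omega_\lambda=\begin{pmatrix}0&2\\-\lambda&0\end{pmatrix}.
\]
Since $\Omega_\lambda^2=-2\lambda I$, the derivative of a block tends to $\Omega_\lambda/\sqrt{2\lambda}$ as $n\to\infty$. In this limit, two consecutive blocks map $(0,1)$ to $(\sqrt2,0)$ and then to $(0,-\sqrt{R'})$. For large $n$, the derivative $\mathcal G$ of the final $u$ with respect to the initial $u$ is therefore at least $(R')^m/2$.

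Now replace $(A_j,\beta_j)$ by $(A_j/c,c\beta_j)$. This conjugates each cell by the dilation of ratio $c$. For $|x|\le1$ and large $c$, all cells have $u>0$, and the final $u$ equals $c\,u_{4mn}+\mathcal Gx+O(1/c)$. Appending the cell $(0,1,-c\,u_{4mn},1)$ proves the claim.

\medskip\noindent\textbf{Step 2: a gate.}
Let $H_k(x)=1/(1+kx^2)$, and fix $k>0$ and $\iota>0$. Consider the four cells
\[
(1,a,0,1),\qquad(1,A',0,1),\qquad(1,k/a,1/\mathcal G,1),\qquad(0,1,0,1),
\]
followed by an amplifier of gain $\mathcal G\ge2$. We claim that $a$, $\mathcal G$ and the amplifier can be chosen so that, for every $U\ge2$ and all sufficiently large $A'$, the output $(0,y)$ for the input $(0,x)$ satisfies:
\begin{enumerate}
\item[(a)] $y\in[-\iota,1+\iota]$ if $|x|\le U$;
\item[(b)] $|y-H_k(x)|\le\iota$ if $|x|\le2$;
\item[(c)] all cells before the last one have $u>0$ if $0<x\le2$.
\end{enumerate}

The first cell gives $u_1+a^2u_1^3=x$ and $\gamma_1=au_1^2$. The second gives $(A')^2|u_2|^3\le|u_1|\le U$. As $A'\to\infty$, both $u_2$ and $A'u_2^2$ therefore tend to $0$, and $(\gamma_2,u_2)\to(au_1^2,0)$ uniformly on $|x|\le U$. In this limit the third cell gives
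\[
\mathcal Gu_3=\frac1{1+ku_1^2+(k/a)^2u_3^2}\in(0,1].
\]
Choosing first $a$ small and then $\mathcal G$ large brings this within $\iota/3$ of $H_k(x)$ on $|x|\le2$. The fourth cell outputs $(0,u_3)$. An amplifier of accuracy $\iota/3$ now gives (a) and (b) for large $A'$. Claim (c) follows from \eqref{eq:cell} for the first four cells and from Step 1 for the others.

\medskip\noindent\textbf{Step 3: the logic.}
Read a positive number $y$ as $0$ if $y\le20^{-6}$, as $1$ if $y\ge1/2$, and as $\bot$ otherwise. Let $H=H_{20^7}$. Then
\begin{equation}\label{eq:H}
H(x)>\tfrac12\ \text{ for }0\le x\le4\cdot20^{-4},\qquad H(x)<20^{-6}\ \text{ for }x\ge\tfrac14 .
\end{equation}
Hence $H(y)$ implements NOT, and $H((y+y')/2)$ implements NOR. For PURIFY, use the two outputs $H(H_{20^4}(y))$ and $H(H_{20^8}(y))$. By \eqref{eq:H}, the first reads $0$ for $y\le20^{-2}$ and $1$ for $y\ge1/2$. The second reads $0$ for $y\le20^{-6}$ and $1$ for $y\ge20^{-2}$. This gives the PURIFY rule.

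The inequalities in \eqref{eq:H} are strict. We can thus fix $\iota<H_{20^8}(2)/3$ so that the rules still hold when every evaluation has an error of at most $2\iota$. Connect copies of the three chains of Step 2, for $k\in\{20^4,20^7,20^8\}$, according to the circuit.

\medskip\noindent\textbf{Step 4: all approximate solutions follow the gates.}
For $s\in(0,1/2]$, replace $\rho=0$ by $s$ and $\rho=1$ by $1-s$. We obtain a system of degree at most three. Every $s^2$-solution of it satisfies both equations \eqref{eq:cell} up to errors of size $s$.

We need a bound on $Z=\|u\|_\infty$ that does not depend on $A'$. Every cell has $|u|\le|u^\circ|+|\beta|+1$. The second cell of a chain has $\gamma_2\ge A'u_2^2/2-1$. If $A'\ge4$ and $|u_2|\ge1$, this gives $4|u_2|\le|u_1|+1$. So in all cases $|u_2|\le1+(Z+1)/4$. Tracing back from any cell to second cells, we find $Z\le Z/4+D$, where $D$ depends only on the lengths of the chains and their parameters $\beta$. Hence $Z\le U$ for a constant $U\ge2$ independent of $A'\ge4$, of $s$ and of the circuit. Fix $A'\geq4$ as in Step 2 for this $U$.

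Similarly, $\gamma\le\rho(\gamma^\circ+Au^2)+1$ in every cell, and the last cell of each chain has $\rho\le1/2$. So $\|\gamma\|_\infty\le\|\gamma\|_\infty/2+O(1)$, and $\gamma$ is bounded independently of $s$ and of the circuit.

Each chain thus has an input $(O(s),x)$ with $|x|\le U$, and it satisfies the unperturbed equations up to $O(s)$. By compactness and uniqueness in \eqref{eq:cell}, its values differ from the unperturbed response to $(0,x)$ by a quantity that tends to $0$ with $s$, uniformly over circuits and solutions.

For small $s$, (a) shows that all outputs lie in $[-2\iota,1+2\iota]$, so every input has $|x|\le2$. By (b), each output is then within $2\iota$ of $H_k(x)$. In particular, all outputs, and hence all inputs $x$, lie in $[\iota,2]$. By (c) and compactness, every cell has $u>0$ for small $s$. By Step 3, the outputs solve the circuit. Fix such an $s$ and apply Lemma~\ref{lem:real}. \hfill$\square$

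\subsection{Proof of Theorem~\ref{thm:stack}}

A \emph{kernel} of a directed graph is a set $S$ of vertices such that $v\in S$ if and only if no out-neighbour of $v$ lies in $S$. A directed triangle has no kernel. Deciding whether a kernel exists is NP-complete for graphs with in-degrees and out-degrees at most two \cite{Fra}. Given such a graph, we build a game that has a pure Stackelberg equilibrium exactly when the graph has a kernel. Let $\tau>0$ be a small rational constant. Implied constants are independent of $\tau$ and of the graph.

\medskip\noindent\textbf{Step 1: the game.}
Take $T=1$, $\kappa_c=1/2$, $\kappa_g=2/9$, $\kappa_i=1$ and $\sigma_i=\Sigma_i=0$. Write $a_i=1/\eta_i^2$. Population $0$ has $G_{00}=1$ and no other outgoing edge, with $a_0=1$, $\delta_0=2/3$ and $x_0=0$. Then $u_0=1/(3\gamma_0)$, and its regulator pays $(\gamma_0^{-2}-3\gamma_0^{-1}+4\gamma_0^2)/18$. The unique minimizer is $\gamma_0=1/2$. We may therefore fix $\gamma_0=1/2$ and $u_0=2/3$.

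For each vertex $v$, create populations $v^1,v^2,v^3$, with parameters $\varrho=-9/8,\ 9/8,\ 2$ respectively. Their input sets are
\[
\mathcal N(v^1)=\{(v')^3:\ v'\text{ is an out-neighbour of }v\},\qquad\mathcal N(v^2)=\{v^1\},\qquad\mathcal N(v^3)=\{v^2\}.
\]
For each such population $i$, put $g_i=\kappa_g/(\varrho_i^2-1)\in(0,1)$. Let $G_{ij}=\tau$ for $j\in\mathcal N(i)$, let $G_{i0}=g_i-\tau|\mathcal N(i)|$, and let the other entries of row $i$ vanish. Then $h_i=g_i\varrho_i^2$. Set
\[
a_i=10h_i,\qquad b_i=\frac{4g_i}{5\varrho_i}+\tau\beta_i-G_{i0}u_0,
\]
with bounded rational numbers $\beta_i$ chosen below. To realize $b_i$, give all these populations the same large initial state $\bar x$, and take $\delta_i=2(b_i+G_{i0}\bar x)>0$.

\medskip\noindent\textbf{Step 2: each regulator has two candidate taxes.}
Put $z_i=1+10\varrho_i^2\gamma_i$. Equation \eqref{eq:P} reads
\begin{equation}\label{eq:phi}
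g_iz_iu_i=\phi_i,\qquad\phi_i=\frac{4g_i}{5\varrho_i}+\tau\Big(\beta_i+\sum_{j\in\mathcal N(i)}u_j\Big).
\end{equation}
The tax revenue is thus $a_i\gamma_iu_i^2=\phi_iu_i-g_iu_i^2$. Up to terms independent of $\gamma_i$, the cost of regulator $i$ is
\begin{equation}\label{eq:cost}
\frac{\phi_i^2}{g_i}\Big(\frac1{z_i^2}-\frac3{2z_i}\Big)+h_i\gamma_i^2-g_i\gamma_i-\tau\gamma_i\sum_{j\in\mathcal N(i)}(2\gamma_j-1)+\frac\tau2\sum_{j\in\mathcal N(i)}(1+a_j)u_j^2 .
\end{equation}
At $\tau=0$ this equals
\[
\frac{g_i}{100\varrho_i^2}\Big(\frac{(z_i-2)^2(z_i-4)^2}{z_i^2}-41\Big).
\]
This function has two nondegenerate global minimizers, $z_i=2$ and $z_i=4$. Label them $\chi_i=0$ and $\chi_i=1$. They correspond to
\begin{equation}\label{eq:wells}
\gamma_i=\frac{1+2\chi_i}{10\varrho_i^2},\qquad u_i=\frac{2-\chi_i}{5\varrho_i}.
\end{equation}

For small $\tau$, the solution $u$ of \eqref{eq:phi} is bounded uniformly in $\gamma>0$. Solving the equations with indices other than $i$ expresses each $u_j$, $j\ne i$, as an affine function of $u_i$. The coefficients do not depend on $\gamma_i$, and the slope is $O(\tau)$. Substituting in the remaining equation shows that $u_i$ and its first two derivatives in $\gamma_i$ are bounded. Consequently, freezing the $u_j$ in \eqref{eq:cost} changes the cost and its first two derivatives in $\gamma_i$ by $O(\tau^2)$.

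The first-order condition at the largest tax shows that all equilibrium taxes are bounded by a constant. Take this constant to be at least $1$, and suppose that the other taxes obey this bound. For small $\tau$, \eqref{eq:cost} is strictly convex on two fixed small intervals centered at the taxes \eqref{eq:wells}. Its minimizer on each interval lies within $O(\tau)$ of the center, and every global minimizer is one of these two points.

\medskip\noindent\textbf{Step 3: the choice between them.}
Suppose that each $\gamma_j$, $j\in\mathcal N(i)$, is within $O(\tau)$ of the tax with label $\chi_j$. Then $u_j$ is within $O(\tau)$ of the corresponding value in \eqref{eq:wells}. By \eqref{eq:cost}, the minimal cost with label $1$ minus the minimal cost with label $0$ equals
\[
\tau\Big[\frac3{10\varrho_i}\Big(\beta_i+\sum_{j\in\mathcal N(i)}u_j\Big)-\frac1{5\varrho_i^2}\sum_{j\in\mathcal N(i)}(2\gamma_j-1)\Big]+O(\tau^2).
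\]
Let $\varrho'$ be the parameter of the type of population that $i$ takes as input. Insert \eqref{eq:wells} and choose $\beta_i$ so that this difference becomes
\[
\tau k_i\Big(\sum_{j\in\mathcal N(i)}\chi_j-\frac12\Big)+O(\tau^2),\qquad k_i=-\frac{4+3\varrho_i\varrho'}{50(\varrho_i\varrho')^2}.
\]
For $i=v^1,v^2,v^3$, the product $\varrho_i\varrho'$ equals $-9/4$, $-81/64$ and $9/4$ respectively. So $k_{v^1}>0$, while $k_{v^2}<0$ and $k_{v^3}<0$. For small $\tau$, regulator $v^1$ thus prefers label $1$ exactly when all her inputs have label $0$. Regulators $v^2$ and $v^3$ prefer the label of their input. Hence in any equilibrium the set $\{v:\chi_{v^1}=1\}$ is a kernel.

Conversely, let $S$ be a kernel. Give $v^1,v^2,v^3$ the label $1$ if $v\in S$, and the label $0$ otherwise. Restrict each regulator to the corresponding interval of Step 2. The restricted best responses are unique and continuous, so they have a fixed point. It lies within $O(\tau)$ of the taxes \eqref{eq:wells}. By the comparison above, each of its coordinates is a global best response. \hfill$\square$

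\subsection{Proof of Proposition~\ref{prop:mono}}

Let $\gamma,\gamma'$ be two tax profiles, and put $u=u(\gamma)$, $u'=u(\gamma')$, $p=\gamma-\gamma'$ and $q=u-u'$. By \eqref{eq:P},
\begin{equation}\label{eq:diff}
(Lq)_i+\lambda_iA_i(\gamma_iu_i-\gamma_i'u_i')=0 .
\end{equation}

\noindent\textbf{Case (i).}
Since $(8+4\sqrt3)/(8-4\sqrt3)=7+4\sqrt3$, there is $c>0$ such that all $\mu_i=c\lambda_i$ lie in $[8-4\sqrt3,\,8+4\sqrt3]$. Equivalently, $16(\mu_i-1)\ge\mu_i^2$. We must show that
\[
S=\sum_i\Big(\frac{F_i(\gamma)}{\gamma_i}-\frac{F_i(\gamma')}{\gamma_i'}\Big)(\gamma_i^2-\gamma_i'^2)
\]
is nonnegative. Add $cq_i$ times \eqref{eq:diff} to the $i$th term and use the symmetry of $G$. This gives
\begin{align*}
S={}&\sum_{i<j}G_{ij}(\gamma_i\gamma_j'-\gamma_j\gamma_i')^2\Big(\frac1{\gamma_i\gamma_j}+\frac1{\gamma_i'\gamma_j'}\Big)+c\,q\cdot Lq\\
&+\sum_i\Big(\frac{V_i(\gamma_i')}{\gamma_i'}-\frac{V_i(\gamma_i)}{\gamma_i}\Big)(\gamma_i^2-\gamma_i'^2)+\sum_iA_i\mathcal Q_i,
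\end{align*}
where
\[
\mathcal Q_i=\mu_i(\gamma_iu_i-\gamma_i'u_i')(u_i-u_i')-\Big(\frac{u_i^2}{\gamma_i}-\frac{u_i'^2}{\gamma_i'}\Big)(\gamma_i^2-\gamma_i'^2).
\]
The first three terms of $S$ are nonnegative. The expression $\mathcal Q_i$ is homogeneous of degree one in $(\gamma_i,\gamma_i')$, so to find its sign we may take $(\gamma_i,\gamma_i')=(r,1/r)$. As a quadratic form in $(u_i,u_i')$, it then has the matrix
\[
\begin{pmatrix}(\mu_i-1)r+r^{-3}&-\frac{\mu_i}2(r+r^{-1})\\[1mm]-\frac{\mu_i}2(r+r^{-1})&(\mu_i-1)r^{-1}+r^3\end{pmatrix}.
\]
The diagonal is positive because $\mu_i>1$. The determinant is
\[
(r-r^{-1})^2\Big[(\mu_i-1)(r+r^{-1})^2-\frac{\mu_i^2}4\Big].
\]
It is nonnegative, and it is positive if $r\ne1$. Hence $S\ge0$.

If $\gamma$ and $\gamma'$ are both equilibria, then $S=0$, so $\gamma_i/\gamma_i'$ is constant on each connected component. A population that minimizes $x_i+u_i$ in its component has $u_i>0$, by \eqref{eq:P}. For that population, $\mathcal Q_i=0$ forces $\gamma_i=\gamma_i'$. Thus $\gamma=\gamma'$.

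\medskip\noindent\textbf{Case (ii).}
Let $\lambda$ be the common value of the $\lambda_i$, and put $n_i=p_i^2+2q_i^2/\lambda$. We use
\[
2(\gamma_iu_i-\gamma_i'u_i')q_i-(u_i^2-u_i'^2)p_i=(\gamma_i+\gamma_i')q_i^2,
\]
together with $p_i(p_i-p_j)\ge(p_i^2-p_j^2)/2$ and the same inequality for $q$. Adding $2q_i/\lambda$ times \eqref{eq:diff}, we get
\[
(F_i(\gamma)-F_i(\gamma'))p_i\ \ge\ \tfrac12(Ln)_i+\kappa_gp_i^2+A_i(\gamma_i+\gamma_i')q_i^2\ \ge\ \tfrac12\big((L+\rho I)n\big)_i .
\]
The matrix $L+\rho I$ is strictly diagonally dominant with positive diagonal and nonpositive off-diagonal entries, so its inverse is nonnegative. Hence $\pi\ge0$ and $(L_{ii}+\rho)\pi_i\ge1$. Multiplying by $\pi_i$ and summing gives
\[
(\Phi(\gamma)-\Phi(\gamma'))\cdot p\ \ge\ \tfrac12\sum_in_i\ \ge\ \tfrac12|p|^2 .
\]
As $\underline\gamma$ is arbitrary, the M4FNE is unique. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:und}(i) and \ref{thm:dir}(i)}\label{app:algo}

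Take $K,\ell,\Gamma$ from Appendix~\ref{app:exist}, and take $\Phi$ from Proposition~\ref{prop:mono}, with $\underline\gamma=\ell^2/4$ in case (ii). Let
\[
Q=[\ell^2/2,\ \Gamma^2+1]^M,\qquad Q'=[\ell^2/4,\ \Gamma^2+2]^M .
\]
The map $\Phi$ is monotone on $Q'$, and by Appendix~\ref{app:exist} it has a zero $y^*\in[\ell^2,\Gamma^2]^M$. As in that appendix, we can compute an integer $\Lambda\ge1$ of polynomial bit length that bounds the Euclidean norm and the Lipschitz constant of $\Phi$ on $Q'$. Set
\[
\zeta=\frac{\varepsilon}{4K\Gamma},\qquad s=\frac{\ell^2}{8\Lambda},\qquad e=\frac{s\zeta^2}{16M(\Gamma^2+1)} .
\]
Algorithm 1 evaluates $\Phi$ with error at most $e$, which takes polynomial time.

If the algorithm stops, then $|\Phi(y)|\le\zeta$. The corresponding taxes satisfy $\|F\|_\infty\le2\Gamma\zeta=\varepsilon/(2K)$. After rounding $\sqrt y$ to polynomially many bits in case (i), we still have $\|F\|_\infty\le\varepsilon/K$. The output is therefore an $\varepsilon$-M4FNE.

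Suppose that the algorithm reaches its third step at $y\in Q$, so that $|\varphi|>\zeta/2$. Put $y'=y-s\varphi$. Since $s|\varphi|\le2s\Lambda=\ell^2/4$, we have $y'\in Q'$. Moreover $|\Phi(y')-\varphi|\le e+\Lambda s|\varphi|\le|\varphi|/2$. Monotonicity gives $\Phi(y')\cdot(y'-y^*)\ge0$, and so
\[
\Phi(y')\cdot(y-y^*)\ \ge\ s\,\Phi(y')\cdot\varphi\ \ge\ \frac{s\zeta^2}8 .
\]
By the choice of $e$, we get $\varphi'\cdot(y-y^*)\ge s\zeta^2/16$, while $|\varphi'|\le2\Lambda$. The retained half-space thus contains the ball of radius $r=s\zeta^2/(32\Lambda)$ around $y^*$. This ball lies in $Q$, so the cuts made in the first step retain it as well.

Given cuts that retain a fixed convex set, the central-cut ellipsoid method encloses that set in an ellipsoid of any prescribed volume. It does so in time polynomial in the dimension and in the bit lengths of that volume and of the initial radius \cite[Theorem 3.2.1]{GLS}. We prescribe a volume smaller than that of a ball of radius $r$. No such ellipsoid exists, so Algorithm 1 must stop within polynomial time. \hfill$\square$

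\end{document}
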